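# Budget Thresholds for Exact Concentration: Approximating Robust and Distributionally Robust Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite labelled data set admits a robust classifier exactly when it is exactly concentrated in the sense of Chu (2026), who asked for scalable approximations of this NP-hard condition. We determine how its approximability depends on the attack budget that one gives up. A polynomial-time learner is attacked with budget $\epsilon$ and compared with the best of all classifiers at budget $c\epsilon$. For $\ell_r$ attacks, with the dimension and the number of classes part of the input, there are two thresholds: $\beta_r=\max\{2^{1/r},2^{1-1/r}\}$ and $2$. Assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, a constant fraction of the optimal robust accuracy is attainable if and only if $c>\beta_r$ or $c\ge2$, and the full accuracy if and only if $c\ge 2$. Assuming also the Unique Games Conjecture, the best ratio between the thresholds has order $1/(c-\beta_r)$. The lower bounds come from encoding coloured graphs of bounded degree as point clouds in logarithmic dimension. We then treat $p$-Wasserstein attacks on the features. For every norm and every number of classes, a polynomial-time algorithm meets any achievable error level after dividing the budget by $2(2p+5)^{1/p}$. Unless $\mathsf P=\mathsf{NP}$, the best such factor tends to $2$ as $p\to\infty$.

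## 1 Introduction

Consider weighted observations $(X^{(i)},Y^{(i)})\in\mathbb R^n\times[m]$, $i\in[N]$, with empirical distribution $\mathbb P_N$. The robust accuracy of a classifier $f$, and its best possible value, are

$$A_f(\epsilon)=\sum_{i=1}^N\mu_i\,\mathbf 1\big(f(x)=Y^{(i)}\text{ whenever }\|x-X^{(i)}\|\le\epsilon\big),\qquad A^*(\epsilon)=\max_f A_f(\epsilon).\tag{1}$$

No architecture or training method can exceed $A^*(\epsilon)$ on these data. If the adversary may distribute its budget unevenly, the relevant quantity is the distributionally robust (DR) risk

$$\mathcal R_p(\epsilon;f)=\sup_{\mathbb P:\ \mathcal W_p(\mathbb P,\mathbb P_N)\le\epsilon}\mathbb P\big(f(X)\ne Y\big).\tag{2}$$

**Existence of Robust Classifiers.** Pal et al. (2023) gave a necessary condition and a sufficient condition for robustness in terms of data concentration. For finite data, Chu (2026, Proposition 1) replaced them by one equivalent condition, Exact CD, and extended the notion of a robust classifier to (2). That paper notes that finding the sets in the condition is NP-hard and lists scalable approximation as an open problem.

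For two classes, $A^*$ is computed by matching or optimal transport (Bhagoji et al., 2019; Pydi and Jog, 2020). For more classes it is an independent set problem in a conflict graph (Yang et al., 2020; Gnecco Heredia et al., 2025). Existing methods either use general vertex cover approximations (Kontorovich and Weiss, 2014), or solve the relaxation to randomized classifiers by enumerating tuples of conflicting points (Dai et al., 2023; García Trillos et al., 2024). In fixed dimension, shifting gives approximation schemes for independent sets of unit balls; see Cáceres et al. (2026). These results do not say what geometry can offer in high dimension.

**Trading Budget for Tractability.** The budget is a modelling choice, so it is natural to let an algorithm give up a constant factor of it. How large must this factor be before it helps? Does the answer depend on the norm? Is any constant enough for (2), where the adversary works at all scales at once?

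**Main Contributions.** We answer these questions for finite data and unrestricted classifiers.

- We locate both thresholds in every $\ell_r$ norm, together with the order of the optimal ratio between them (Theorem 1 and Table 1). For Euclidean attacks the thresholds are $\sqrt2$ and $2$.

- We show that up to the first threshold, $\ell_r$ data are as hard as arbitrary graphs of bounded degree, already in dimension $O(\log N)$ (Theorem 2). This is the main technical step. The matching upper bounds come from a simple local search (Proposition 1).

- For the DR risk we approximate the optimal budget within a constant factor, with no loss in error (Theorem 3). The factor is independent of $N$, $n$, $m$ and the norm. We know of no earlier guarantee of this kind.

| Budget slack $c$ | Best accuracy ratio | Best error ratio |
|---|---|---|
| $c\le\beta_r$ and $c<2$, with $m\ge3$ classes | $m/2$ | $2-2/m$ |
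| $\beta_r<c<2$, with $m$ unbounded | $\Theta_r\big(1/(c-\beta_r)\big)$ | $2-\Theta_r(c-\beta_r)$ as $c\downarrow\beta_r$ |
| $c\ge2$ | $1$ | $1$ |

*Table 1: Summary of Theorem 1. The lower bounds shown assume the Unique Games Conjecture (UGC) and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. The locations of the thresholds need only the second assumption.*

## 2 Preliminaries and Notations

We write $[m]=\{1,\dots,m\}$ and $x_+=\max\{x,0\}$. The independence number of a graph $G$ is $\alpha(G)$. Graphs are simple, and colourings are proper.

**Notation 1.** The feature space is $\mathbb R^n$ with a norm $\|\cdot\|$, and classifiers are Borel maps to $[m]$. Put $d_{ij}=\|X^{(i)}-X^{(j)}\|$ and $\mu(S)=\sum_{i\in S}\mu_i$. The weights are rational and sum to one. The transport cost in (2) is $\|x'-x\|+\infty\cdot|y'-y|$, so labels cannot be changed. Our algorithms treat the distances and their $p$-th powers as rational inputs. Every algorithm must return a classifier that can be evaluated in polynomial time.

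**Definition 1 (Ratios at slack $c$).** Let $c\ge1$. An algorithm has *accuracy ratio* $\rho$ if its output satisfies $A_f(\epsilon)\ge A^*(c\epsilon)/\rho$ on every input. It has *error ratio* $\rho$ if its output satisfies $1-A_f(\epsilon)\le\rho\,(1-A^*(c\epsilon))$ on every input.

Two indices *conflict at budget $\epsilon$* if their labels differ and $d_{ij}\le2\epsilon$. The following standard fact identifies Exact CD with the existence of a heavy conflict-free set.

**Lemma 1.** *$A^*(\epsilon)$ is the largest mass of a conflict-free set. A conflict-free set $S$ yields a classifier with $A_f(\epsilon)\ge\mu(S)$. Conversely, polynomially many evaluations of $f$ yield a conflict-free set of mass at least $A_f(\epsilon)$.*

*Proof.* The nearest-neighbour rule on $S$ is robust at every point of $S$. Conversely, keep $i$ if $f$ equals $Y^{(i)}$ at the midpoints of all conflicting pairs containing $i$. This keeps every robust point and at most one end of each conflict. ∎

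We use four published results.

**Lemma 2.**

- (a) (Nemhauser and Trotter, 1975.) *One minimum cut partitions the vertices of a weighted graph into $P_0,P_1,P_{1/2}$ as follows. No edge joins $P_0$ to $P_0\cup P_{1/2}$. Every vertex cover has mass at least $\mu(P_1)$ in $P_0\cup P_1$. Every vertex cover of the subgraph on $P_{1/2}$ has mass at least $\mu(P_{1/2})/2$.*
- (b) (Alimonti and Kann, 2000.) *For some $a_0\in(0,1)$, it is NP-hard to find an independent set of size at least $\alpha(G)-a_0|V|$ in a cubic graph.*
- (c) (Bhangale and Khot, 2019.) *For large $D$, approximating the maximum independent set in graphs of degree at most $D$ within a factor $\Omega(D/\log^2D)$ is NP-hard under randomized reductions.*
- (d) (Austrin et al., 2011.) *Under UGC, for every $\eta>0$ there is $D$ such that approximating vertex cover in graphs of degree at most $D$ within $2-\eta$ is NP-hard under randomized reductions.*

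## 3 Theoretical Analysis

For $r\in[1,\infty]$ define

$$\beta_r=\max\{2^{1/r},2^{1-1/r}\},\qquad \gamma_r=\min\{2^{r-1}-1,\,1\}.$$

For $c>\beta_r$ and finite $r$, put $\tau=\big(1-(\beta_r/c)^r\big)^{-1}$. On $(\beta_r,2)$, the quantity $\tau$ has order $1/(c-\beta_r)$, with constants depending on $r$.

**Theorem 1 (Budget Thresholds).** *Fix $r\in[1,\infty]$ and $c\ge1$. Consider polynomial-time algorithms for $\ell_r$ data, with $n$ part of the input. Unless it is specified, $m$ is also part of the input. All impossibility statements assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$.*

- *(a) Let $c\le\beta_r$ and $c<2$. No constant accuracy ratio is achievable. Under UGC, the best accuracy and error ratios for any fixed $m\ge3$ are $m/2$ and $2-2/m$, the same as at $c=1$.*

- *(b) Let $\beta_r<c<2$. Accuracy ratio $\tau$ and error ratio $2-1/\tau$ are achievable. Both ratios are bounded away from $1$, already for $m=3$. The accuracy ratio is $\Omega_r(\tau/\log^2\tau)$ for large $\tau$. Under UGC, the accuracy and error ratios are at least*
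$$\frac{\gamma_r(\tau-1)}{10}\qquad\text{and}\qquad 2-\frac{10}{\gamma_r(\tau-1)}.$$

- *(c) Let $c\ge2$. Both ratios can be made equal to $1$.*

*Sketch of Proof.* The upper bounds depend on how many well-separated points fit in a unit ball (Section 3.1). Independently of the dimension, this number is bounded for $c>\beta_r$, and it equals one for $c\ge2$. The lower bounds show that both changes are real barriers (Section 3.2). The full proof is in Appendix A.1. ∎

**Example 1.** For $\ell_2$ attacks, slack $\sqrt3$ gives accuracy ratio $2$ and slack $3/2$ gives ratio $8$, for any number of classes. Slack $\sqrt2$ gives no constant ratio unless $\mathsf{NP}\subseteq\mathsf{BPP}$. For $\ell_1$ and $\ell_\infty$ attacks, $\beta_r=2$ and the middle regime is empty.

### 3.1 Expansion Algorithm

Let $T(c)$ be the largest number of points in the closed unit ball whose pairwise distances exceed $c$. The triangle inequality gives $T(c)=1$ for $c\ge2$. In $\ell_r$ one has $T(c)<\tau$ for $c>\beta_r$ (Lemma 4).

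Given a conflict-free set $S$ and a class $k$, an *expansion* replaces $S$ by a heaviest conflict-free subset of $S\cup\{i:Y^{(i)}=k\}$. The conflict graph on this union is bipartite, so an expansion costs one minimum cut. Moves of this kind were introduced by Boykov et al. (2001).

**Proposition 1.** *For every norm, a deterministic polynomial-time algorithm has accuracy ratio $T(c)$ and error ratio $2-1/T(c)$. For uniform weights, given a conflict graph with $E$ edges, a randomized version achieves this with probability at least $1-1/N$ in expected time $(N+E)^{1+o(1)}$.*

*Proof.* Let $O$ be optimal at budget $c\epsilon$, let $O_k$ be its part with label $k$, and put $T=\min\{T(c),m\}$. In what follows, conflicts are at budget $\epsilon$. A point of $O$ conflicts with no $O_k$. Any other point conflicts with at most $T$ of the $O_k$, because representatives of them lie within $2\epsilon$ of it and more than $2c\epsilon$ from each other.

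One candidate for the $k$-th expansion adds $O_k$ to $S$ and removes the points that conflict with $O_k$. The gains $g_k\ge0$ of the expansions therefore satisfy

$$\sum_k g_k\ge\mu(O\setminus S)-T\mu(S\setminus O)\ge\mu(O)-T\mu(S).$$

Put $\Delta=(\mu(O)/T-\mu(S))_+$. Then $\sum_k\min\{g_k,\Delta\}\ge\Delta$. So the best expansion multiplies $\Delta$ by at most $1-1/m$, and a uniformly random one does so in expectation. If $W$ is a common denominator of the weights, a nonzero $\Delta$ is at least $1/(mW)$. Hence $\lceil m\ln(mW)\rceil+1$ best expansions give $\mu(S)\ge\mu(O)/T$.

Now apply Lemma 2(a), run this search on $P_{1/2}$ against $O\cap P_{1/2}$, and return $P_0\cup S$. Let $a=\mu(O\cap P_{1/2})$, so that $a\le\mu(P_{1/2})-a$. Since $\mu(O)\le\mu(P_0)+a$, the accuracy ratio is $T$. The error is at most

$$\mu(P_1)+\mu(P_{1/2})-a/T\le(2-1/T)\big(\mu(P_1)+\mu(P_{1/2})-a\big)\le(2-1/T)(1-\mu(O)).$$

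For uniform weights we may assume $m\le N$. By Markov's inequality, $\lceil3m\ln N\rceil$ random expansions suffice with probability at least $1-1/N$. Each involves only one class and its incident edges, so their expected total size is $O((N+E)\log N)$. The maximum flow algorithm of Chen et al. (2022) gives the running time. ∎

### 3.2 Encoding Graphs as Data

Call an odd integer $m\ge3$ *admissible* for $(r,c)$ if either $r=\infty$ and $c<2$, or $r<\infty$ and

$$c^r<\Lambda:=\beta_r^r\Big(1+\frac{\gamma_r}{5(m-2)}\Big).\tag{3}$$

**Theorem 2 (Universality of $\ell_r$ Data).** *Fix $r$, $c\ge1$, an admissible $m$, and a degree bound $D$. There is a randomized polynomial-time algorithm with the following behaviour. Its input is a graph $G=(V,E)$ of degree at most $D$, with a colouring $\chi:V\to[m]$. Its output is a budget $\epsilon$ and uniformly weighted data in $\ell_r^{O(\log|V|)}$, split into clouds $K_v$ of equal size with labels $\chi(v)$, such that:*

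- *(a) With probability at least $1-|V|^{-2}$, the union of the clouds over any independent set of $G$ is conflict-free at budget $c\epsilon$.*
- *(b) If $S$ is conflict-free at budget $\epsilon$, then $\{v:|S\cap K_v|>|K_v|/|V|\}$ is independent in $G$. This set has at least $\mu(S)|V|-1$ elements.*

*Sketch of Proof.* We map $G$ at random into a fixed host graph. A host vertex is represented by all unit flows to it from a root, taken modulo a constant. The clouds of adjacent vertices are translates of each other by one edge. Flows to non-adjacent vertices differ on at least two edges, which costs a factor $\beta_r$ in a suitable $\ell_r$ norm. The colours allow a further gain of order $1/m$. Finally, a product of $O(\log|V|)$ independent copies makes the clouds concentrated, so that even small parts of adjacent clouds conflict. The full proof is in Appendix A.2. ∎

**Remark 1.** Several ingredients have precedents.

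- Khot and Naor (2006) used cosets of codes to build metrics that are hard to embed.
- Andoni et al. (2018) showed that snowflakes of finite metrics embed almost isometrically in Wasserstein spaces. This suggested using clouds instead of points.
- The $1/m$ gain is inspired by harmonic realizations of abelian covers (Kotani and Sunada, 2001).
- The closest reductions we know are the cloud systems of Fleischmann et al. (2023) for maximum-diameter clustering, with gaps $3/2$ in $\ell_1$ and $1.304$ in $\ell_2$.

The second threshold needs only a wiring construction, in the style of Feder and Greene (1988).

**Proposition 2.** *Let $G=(V,E)$ be cubic and let $M\ge4$ be an integer. One can construct $N=(3M+1)|V|$ points with three labels such that the following holds in every $\ell_r$ norm. At every budget in $[\frac12,\frac M{M+1})$, the conflict graph is the graph $G'$ obtained by inserting $2M$ vertices into each edge of $G$. For uniform weights, it is NP-hard to find a conflict-free set whose mass is within $a_0/(3M+1)$ of the optimum.*

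The proof is in Appendix A.3.

### 3.3 Distributionally Robust Classifier

For finite $p$, the budget that a classifier can withstand depends on its whole accuracy curve.

**Lemma 3 (Certified Budget).** *(See Appendix B.1.) Let $1\le p<\infty$, $\epsilon>0$ and $\delta\in(0,1)$, and put*

$$\mathcal B_p(f,\delta)=\int_0^\infty\big(A_f(t)-(1-\delta)\big)_+\,\mathrm d(t^p).$$

*If $\mathcal B_p(f,\delta)\ge\epsilon^p$, then $\mathcal R_p(\epsilon;f)\le\delta$. The converse holds if $f$ is not constant.*

If the integrand behaves like $t^{-p}$ over many scales, each scale holds a vanishing share of the integral. Applying Proposition 1 at a single radius then gives no constant factor. We need one classifier that serves many radii.

**Theorem 3 (Constant-Factor Budget Approximation).** *Given Notation 1, fix $p\in[1,\infty)$ and let $c_p=2(2p+5)^{1/p}$.*

- *(a) A deterministic polynomial-time algorithm takes $\mathbb P_N$, $\epsilon>0$ and $\delta\in(0,1)$ as input. Whenever some classifier $g$ satisfies $\mathcal R_p(\epsilon;g)\le\delta$, it returns $f$ with $\mathcal R_p(\epsilon/c_p;f)\le\delta$.*
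- *(b) There is an absolute constant $C$ such that, unless $\mathsf P=\mathsf{NP}$, no factor below $2-C\ln(2p)/p$ can replace $c_p$. This holds for three classes in any $\ell_r$ norm.*

For example, $c_1=14$ and $c_2=6$. Part (b) is informative only for large $p$.

*Sketch of Proof.* We solve a linear relaxation and decompose its solution into level sets. Rounding must preserve accuracy at the largest relevant radius without any loss, since this accuracy is compared with $1-\delta$. At smaller radii a constant-factor loss is affordable. A random threshold splits the data into two separated regions, one for each task. In the first we use the rounding of Kleinberg and Tardos (2002). In the second we sample level sets and discard collisions. Related rounding schemes for packing balls appear in Bhaskara et al. (2016) and Addanki et al. (2022). The full proof is in Appendix A.4. ∎

## 4 Conclusion

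We determined, under standard complexity assumptions, how much budget must be given up to approximate the Exact CD condition for $\ell_r$ attacks. We also gave a constant-factor budget approximation for its Wasserstein counterpart. The results concern empirical risk over all classifiers and make no claim about generalization.

The exact ratio between the two thresholds and the optimal $c_p$ for small $p$ remain open. A recent preprint (OpenAI, 2026) proves that vertex cover is NP-hard to approximate within any factor below two. A bounded-degree version of that result would remove UGC from Theorem 1.

## Appendix A: Proofs of Theorems and Propositions

### A.1 Proof of Theorem 1

**Upper Bounds.** Those in (b) and (c) follow from Proposition 1 and Lemma 4. For (a), apply Lemma 2(a) and return $P_0$ together with the heaviest class in $P_{1/2}$, as in Hochbaum (1983). This keeps at least $1/m$ of the mass of $P_{1/2}$, while a conflict-free set keeps at most half. The ratios are therefore $m/2$ and $2-2/m$.

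**Lower Bounds without UGC.** For any $c<2$, choose $M$ with $c<2M/(M+1)$ and apply Proposition 2 with $\epsilon=1/2$. Either ratio $\rho$ gives additive error at most $\rho-1$, so both ratios are bounded away from $1$.

Next let $m$ be admissible and put $D=m-1$. A graph of degree at most $D$ has a greedy $m$-colouring and satisfies $\alpha(G)\ge|V|/m$. By Theorem 2 and Lemma 1, accuracy ratio $\rho$ yields an independent set of size at least $\alpha(G)/\rho-1$ with high probability. Lemma 2(c) then forces $\rho=\Omega(m/\log^2m)$ for large $m$.

In case (a), every odd $m\ge3$ is admissible, so no constant ratio is possible. In case (b), condition (3) reads $m<2+\gamma_r(\tau-1)/5$. If an admissible $m$ exists, the largest one satisfies

$$m\ge\gamma_r(\tau-1)/5.\tag{4}$$

This gives the bound $\Omega_r(\tau/\log^2\tau)$.

**Lower Bounds under UGC.** Let $m\ge3$ be at most some admissible integer, so that Theorem 2 applies to $m$-coloured graphs. Suppose an algorithm for $m$ classes has accuracy ratio below $m/2$ or error ratio below $2-2/m$. Then there is $\eta>0$ such that $A^*(c\epsilon)\ge\frac12-\eta$ implies $A_f(\epsilon)\ge\frac1m+2\eta$.

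We use this to approximate vertex cover in a graph $G$ of any fixed degree $D$. By Lemma 2(a), we may assume that every cover has at least $|V|/2$ vertices. We may also assume that $|V|$ is large. If $\alpha(G)<(\frac12-\eta)|V|$, then $V$ itself is a cover with ratio at most $2/(1+2\eta)$.

Otherwise, form the graph on $V\times[m]$ in which $(u,k)$ and $(v,l)$ are adjacent when $uv\in E$ and $k\ne l$. It has bounded degree and is coloured by the second coordinate. It has an independent set of density at least $\frac12-\eta$. Theorem 2 and the algorithm produce, with high probability, an independent set of size at least $|V|+\eta m|V|$.

The vertices of $G$ that occur in this set with at least two colours are independent in $G$, and there are at least $\eta|V|$ of them. Their complement is a cover with ratio at most $2-2\eta$. Since $\eta$ does not depend on $D$, this contradicts Lemma 2(d).

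This proves (a), and (b) follows from (4). If no admissible $m$ exists, the two bounds displayed in (b) are below $1$ and hold trivially. ∎

### A.2 Proof of Theorem 2

Suppose first that $r<\infty$. By (3), we can fix a rational $\xi\in(0,1/4)$ with

$$(1-2\xi)(1-\xi)\Lambda>(1+2\xi)c^r.\tag{5}$$

All constants below depend only on $r,c,m,D$.

**Step 1: A fixed host graph.** Let $H$ have vertex set $[m]\times\{0,1,2\}^J$, and call the first coordinate the colour. Two vertices are adjacent if their colours differ and each remaining coordinate differs by at most one. The vertices $(k,1,\dots,1)$ form a dominating clique, so $H$ is connected.

Draw independent uniform subsets $W_1,\dots,W_J\subseteq V$ and define

$$\phi(v)=\big(\chi(v),\ (\min\{2,\operatorname{dist}_G(v,W_j)\})_{j\le J}\big).$$

This maps edges to edges. Let $u\ne v$ be non-adjacent. With probability at least $2^{-D-2}$, the set $W_j$ contains $u$ and avoids $v$ and all its neighbours. In that case the $j$-th coordinates differ by two. Choose $J$ with $(1-2^{-D-2})^J\le\xi$. Then $\phi(u)$ and $\phi(v)$ are adjacent with probability at most $\xi$.

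**Step 2: A cost on flows.** Orient the edge set $F$ of $H$ arbitrarily. For $z\in\mathbb Z^F$, let $\partial z$ be the vector of net inflows. Let $\bar z_{kl}=-\bar z_{lk}$ be the net flow from colour $k$ to colour $l$. For $r\le2$, set

$$Q_1(z)=\sum_{e\in F}|z_e|^r,\qquad Q_2(z)=\frac1{m-2}\sum_{k<l<j}|\bar z_{kl}+\bar z_{lj}+\bar z_{jk}|^r.$$

For $r>2$, set

$$Q_1(z)=\mathbb E\Big|\sum_{e\in F}\sigma_ez_e\Big|^r,\qquad Q_2(z)=\mathbb E\Big|\sum_{k<l}\varsigma_{kl}\bar z_{kl}\Big|^r.$$

Here the $\sigma_e$ are independent Rademacher signs. The matrix $\varsigma$ is the antisymmetric sign matrix of a regular tournament on $[m]$, with vertices permuted uniformly at random. Such a tournament exists because $m$ is odd.

Put $Q=\frac45Q_1+\frac15Q_2$. A unit flow along one edge has $Q=1$. We claim that

$$Q(z)\ge\Lambda\quad\text{if }\partial z=\mathbf 1_b-\mathbf 1_a\text{ for non-adjacent }a,b\text{ of different colours.}\tag{6}$$

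The support of such a flow contains a path from $a$ to $b$, so it has at least two edges.

*Exactly two edges.* Then $z$ is a unit flow along a path with three distinct colours $k,j,l$, and $Q_1(z)=\max\{2,2^{r-1}\}=\beta_r^r$.

For $r\le2$, one triangle of colours contributes $2^r$ to the sum in $Q_2$, and $2(m-3)$ triangles contribute $1$ each. For $r>2$, the signs $\varsigma_{kj}$ and $\varsigma_{jl}$ agree exactly when one of $k,l$ is an in-neighbour of $j$ and the other is an out-neighbour. This has probability $\frac{m-1}{2(m-2)}$. In both cases,

$$Q_2(z)=\beta_r^r\Big(1+\frac{\gamma_r}{m-2}\Big),$$

and so $Q(z)=\Lambda$.

*At least three edges.* The function $Q_1$ is convex and even in each coordinate, hence non-decreasing in each $|z_e|$. It is therefore at least $3$ for $r\le2$. For $r>2$ it is at least $(3^r+3)/4\ge\frac32\cdot2^{r-1}$. In both cases $Q(z)\ge\frac45\cdot\frac32\beta_r^r\ge\Lambda$. This proves (6).

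**Step 3: Finite clouds.** By construction, $Q(z)=\sum_w\pi_w|\langle w,z\rangle|^r$, where $w$ ranges over $\{-1,0,1\}^F$ and the $\pi_w$ are non-negative rationals. Put $K=\Lambda/\xi$ and fix an even integer $q\ge2K/\xi$. Let $|j|_q$ be the distance from $j$ to $q\mathbb Z$, and define

$$g(j)=\frac1q\sum_{\theta\in\mathbb Z_q}\big||\theta+j|_q-|\theta|_q\big|^r,\qquad \tilde Q(z)=\sum_w\pi_w\,g(\langle w,z\rangle)+\xi\sum_{e\in F}|z_e|_q$$

for $z\in\mathbb Z_q^F$. The function $|\cdot|_q$ has slope $\pm1$ and two turning points per period. Hence, for $|j|\le q/2$,

$$(1-2|j|/q)\,|j|^r\le g(j)\le|j|^r.$$

The cost $\tilde Q$ can be realized in $\ell_r$. Let $\Phi(z)$ have the following coordinates, for all $w$, $e$ and $\theta\in\mathbb Z_q$:

- $|\langle w,z\rangle+\theta|_q$, repeated $L_0\pi_w/q$ times;
- $\mathbf 1\big((z_e+\theta)\bmod q<q/2\big)$, repeated $L_0\xi/2$ times.

Here $L_0$ is a positive integer that clears all denominators. The indicators for $z_e$ and $z'_e$ differ for exactly $2|z_e-z'_e|_q$ values of $\theta$. Therefore

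$$\|\Phi(z)-\Phi(z')\|_r^r=L_0\,\tilde Q(z-z').$$

Fix a root $o$ of $H$ and put $C_a=\{z\in\mathbb Z_q^F:\partial z=\mathbf 1_a-\mathbf 1_o\}$. These sets are non-empty cosets of one subgroup, so they have equal size. They have three properties.

1. If $a,b$ are adjacent, adding the unit flow along $ab$ is a bijection from $C_a$ to $C_b$, and it costs $\tilde Q\le1+\xi$.
2. If $a,b$ are non-adjacent and have different colours, then $\tilde Q(z'-z)\ge(1-\xi)\Lambda$ for all $z\in C_a$ and $z'\in C_b$.
3. $\tilde Q$ is bounded by a constant $\Delta\ge1$.

Only the second needs proof. Let $y\in\mathbb Z^F$ represent $z'-z$ with entries of least absolute value. If $\|y\|_1\ge K$, the last term of $\tilde Q$ is already at least $\Lambda$. Otherwise, every entry of $\partial y$ and every $\langle w,y\rangle$ is less than $K$ in absolute value. The congruence $\partial y\equiv\mathbf 1_b-\mathbf 1_a \pmod q$ is then an equality, and (6) gives

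$$\tilde Q(y)\ge(1-2K/q)\,Q(y)\ge(1-\xi)\Lambda.$$

**Step 4: Products.** Let $L=\lceil2\Delta^2\xi^{-2}\ln|V|\rceil$ and draw independent copies $\phi_1,\dots,\phi_L$ of $\phi$. Index the cloud $K_v$ by $\prod_jC_{\phi_j(v)}$. The index $(z_1,\dots,z_L)$ gives the data point $(\Phi(z_1),\dots,\Phi(z_L))$. Each cloud has at most $q^{|F|L}=|V|^{O(1)}$ points, and the dimension is $O(\log|V|)$.

Define $\epsilon$ by $(2\epsilon)^r=L_0L(1+2\xi)$. Since (5) is strict, $\epsilon$ may be rounded up slightly to a rational number.

*Part (a).* Let $u,v$ be non-adjacent with different colours. By Hoeffding's inequality, their images are adjacent for more than $2\xi L$ indices $j$ with probability at most $e^{-2\xi^2L}\le|V|^{-4}$. Take a union bound over all pairs. Outside the exceptional event, property 2 and (5) give, for all $x\in K_u$ and $x'\in K_v$,

$$\|x-x'\|_r^r\ge L_0L(1-2\xi)(1-\xi)\Lambda>(2c\epsilon)^r.$$

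*Part (b).* Suppose that $uv\in E$ and that $S$ has density greater than $1/|V|$ in both clouds. Apply the bijections of property 1 in every block. They send $S\cap K_u$ to a subset of $K_v$ of the same density. By Lemma 5, this subset and $S\cap K_v$ contain indices that differ in at most

$$\sqrt{2L\ln|V|}\le\xi L/\Delta$$

blocks. The corresponding points $x\in S\cap K_u$ and $x'\in S\cap K_v$ satisfy

$$\|x-x'\|_r^r\le L_0\big(L(1+\xi)+\Delta\cdot\xi L/\Delta\big)\le(2\epsilon)^r.$$

Their labels differ, so they conflict, which is a contradiction. Finally, the clouds in which $S$ has density at most $1/|V|$ contribute at most $1/|V|$ to $\mu(S)$. This gives the size bound.

**The case $r=\infty$.** Use Step 1 with $J=\lceil2^{D+4}\ln|V|\rceil$. Let $K_v$ be the single point formed by the last $J$ coordinates of $\phi(v)$, and take $\epsilon=1/2$. Adjacent vertices are at distance at most $1$. With probability at least $1-|V|^{-2}$, all non-adjacent pairs are at distance $2>2c\epsilon$. ∎

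### A.3 Proof of Proposition 2

Work in $\mathbb R^V$. The *corners* are the points $Me_v$ for $v\in V$ and $M(e_u+e_v)$ for $uv\in E$. For each edge $uv$, join $M(e_u+e_v)$ to $Me_u$ and to $Me_v$. Divide one of these segments into $M$ equal steps and the other into $M+1$. The division points and corners form $G'$, which has $|V|+2M|E|=(3M+1)|V|$ vertices.

Give the corners label $1$ and their neighbours label $2$. Label the remaining points of each segment alternately $3$ and $1$. As $M\ge4$, this is a proper colouring.

Adjacent points are at distance at most $1$. We check that non-adjacent points with different labels are at $\ell_\infty$ distance at least $2M/(M+1)$.

- On one segment, they are at least two steps apart.
- Two segments with a common corner run along different axes. One of the points is at least two steps from that corner, since otherwise both have label $2$.
- Two segments with no common corner are disjoint edges of the cube $[0,M]^V$, so they are at distance $M$.

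This identifies the conflict graph.

An independent set of $G$ extends to $G'$ by $M$ inner vertices per edge. Conversely, an independent set of $G'$ has at most $M$ inner vertices on each subdivided edge, and at most $M-1$ if it contains both endpoints. Deleting one endpoint in each such case turns an independent set of size $s$ in $G'$ into one of size at least $s-M|E|$ in $G$. Hence $\alpha(G')=\alpha(G)+M|E|$, and additive errors are preserved. Lemma 2(b) completes the proof. ∎

### A.4 Proof of Theorem 3

If some constant classifier has error at most $\delta$, return it; its DR risk equals its error. Otherwise $g$ is not constant on the set $\mathcal S$ of data locations. By Lemma 3, $\mathcal B_p(g,\delta)\ge\epsilon^p$, and it suffices to find $f$ with $\mathcal B_p(f,\delta)\ge(\epsilon/c_p)^p$.

**Step 1: Relaxation.** For probability vectors $(u_k(s))_{k\in[m]}$, $s\in\mathcal S$, and for $t>0$, put

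$$z_i(t)=\min\{u_{Y^{(i)}}(s):s\in\mathcal S,\ \|s-X^{(i)}\|<t\},\qquad U(t)=\sum_i\mu_iz_i(t)-(1-\delta).$$

The function $U$ is non-increasing and left-continuous, and it jumps only at pairwise distances. For each positive pairwise distance $R$, search for $u$ with

$$U(R)\ge0,\qquad\int_0^RU(t)\,\mathrm d(t^p)\ge\epsilon^p.\tag{7}$$

Each $z_i(t)$ is a minimum of variables and has a non-negative coefficient. So (7) is a linear program of polynomial size.

It is feasible for some $R$. Indeed, $u_k(s)=\mathbf 1(g(s)=k)$ gives $U(t)\ge A_g(t)-(1-\delta)$, and $U$ is negative beyond the diameter of $\mathcal S$. Take $R=\max\{t:U(t)\ge0\}$. From now on, fix any feasible pair $(R,u)$.

**Step 2: Level sets.** An *atom* $\omega=(k,\Omega)$ consists of a label $k$ and a non-empty set $\Omega=\{s:u_k(s)\ge\theta\}$ with $\theta\in(0,1]$. Its weight $\nu_\omega$ is the length of the set of $\theta$ that produce $\Omega$. There are at most $mN$ atoms. Define the depth

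$$h_\omega(i)=\min\{R,\operatorname{dist}(X^{(i)},\mathcal S\setminus\Omega)\},$$

where the distance to the empty set is $\infty$. For $0<t\le R$, the definitions give

$$|h_\omega(i)-h_\omega(j)|\le d_{ij},\qquad \nu\{\omega:h_\omega(i)>0\}=1,\qquad \nu\{\omega:k=Y^{(i)},\ h_\omega(i)\ge t\}=z_i(t).\tag{8}$$

Call radii $b_i\ge0$ a *packing* if $b_i+b_j\le d_{ij}$ whenever both radii are positive and the labels differ. A packing defines a classifier $f$ that equals $Y^{(i)}$ on the open ball of radius $b_i$ about $X^{(i)}$, and equals $1$ outside these balls. Then $A_f(t)\ge\mu\{i:b_i>t\}$. So if all radii are at most $b$,

$$\mathcal B_p(f,\delta)\ge\sum_i\mu_ib_i^p-(1-\delta)b^p.\tag{9}$$

Let $\mathcal B^*$ be the largest right-hand side among the packings constructed below.

**Step 3: One radius.** Order the atoms by independent exponential clocks with rates $\nu_\omega$. For $0\le x<t\le R$, put $V_i(x)=\nu\{\omega:h_\omega(i)>x\}$. Call $i$ an *$(x,t)$-winner* if the first atom with $h_\omega(i)>x$ has label $Y^{(i)}$ and satisfies $h_\omega(i)\ge t$. When $V_i(x)>0$, this has probability $z_i(t)/V_i(x)$.

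Winners $i,j$ with different labels satisfy $d_{ij}\ge t-x$. To see this, suppose that the atom $\omega$ chosen by $i$ is the earlier of the two. Then $h_\omega(j)\le x$, while $h_\omega(i)\ge t$.

Give radius $t/2$ to each $(0,t)$-winner. This is a packing, and the expected value of (9) is $(t/2)^pU(t)$. Therefore

$$\Gamma:=\max_{0<t\le R}t^pU(t)\le2^p\mathcal B^*.\tag{10}$$

The maximum is attained at a pairwise distance.

**Step 4: All small radii at once.** Put $a=R/4$ and

$$s_i=1-V_i(2a)=\nu\{\omega:0<h_\omega(i)\le2a\}.$$

Fix $\sigma\in(0,1)$ and $\lambda>0$. Mark each atom independently with probability $\lambda\nu_\omega/(1+\lambda\nu_\omega)$. We select two kinds of points.

- A point is *coarse* if $V_i(3a)>1-\sigma$ and it is a $(3a,4a)$-winner. It receives radius $a/2$.
- A point is *fine* if $s_i\ge\sigma$, exactly one atom $\omega$ with $0<h_\omega(i)\le2a$ is marked, and this atom has label $Y^{(i)}$ and satisfies $h_\omega(i)\le a$. It receives radius $h_\omega(i)/2$.

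All other radii are zero. We check that the result is a packing.

*Two coarse points* with different labels are at distance at least $a$, by Step 3.

*A coarse point $i$ and a fine point $j$* satisfy $V_i(3a)>1-\sigma\ge V_j(2a)$. So some atom has $h_\omega(i)>3a$ and $h_\omega(j)\le2a$, which gives $d_{ij}>a$. In particular, no point is of both kinds.

*Two fine points $i,j$* with different labels use distinct marked atoms $\omega,\omega'$. If $d_{ij}<h_\omega(i)$, then (8) gives $0<h_\omega(j)<2a$. This contradicts the uniqueness of $\omega'$. By symmetry, $d_{ij}\ge\max\{h_\omega(i),h_{\omega'}(j)\}\ge b_i+b_j$.

Now let $\sigma$ be uniform on $(0,1)$. A point is coarse with probability exactly $z_i(R)$. Given $\sigma\le s_i$, an atom $\omega$ with $0<h_\omega(i)\le2a$ is the only such marked atom with probability

$$\lambda\nu_\omega\prod_{\omega':\,0<h_{\omega'}(i)\le2a}(1+\lambda\nu_{\omega'})^{-1}\ge\lambda\nu_\omega e^{-\lambda s_i}.$$

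Define

$$G_i=\sum_{\omega:\ k=Y^{(i)},\ h_\omega(i)\le a}\nu_\omega h_\omega(i)^p\ \ge\ \int_0^a\big(z_i(t)-z_i(a)\big)\,\mathrm d(t^p).$$

Given $\sigma$, the fine points contribute at least $2^{-p}\varphi_\sigma(\lambda)$ to the expectation of (9), where

$$\varphi_\sigma(\lambda)=\sum_{i:\,s_i\ge\sigma}\mu_iG_i\,\lambda e^{-\lambda s_i}.$$

For every $s>0$,

$$\int_0^s\frac{e^{-s/(2\sigma)}}{2\sigma}\,\mathrm d\sigma=\frac12\int_{1/2}^\infty\frac{e^{-x}}x\,\mathrm dx>0.279.$$

Since $G_i=0$ when $s_i=0$, it follows that $\int_0^1\varphi_\sigma(1/(2\sigma))\,\mathrm d\sigma\ge0.279\sum_i\mu_iG_i$.

We may restrict $\lambda$ to a short list. Let $s_{\min}$ be the least positive $s_i$; if there is none, there are no fine points. Each term of $\varphi_\sigma$ increases up to $\lambda=1/s_i$ and then decreases, so $\varphi_\sigma$ has a maximizer in $[1,1/s_{\min}]$. Rounding this maximizer down to a power of $10/9$ retains at least $9/10$ of the value. As $0.9\cdot0.279>1/4$, inequality (9) with $b=a/2$ gives

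$$2^p\mathcal B^*\ge a^pU(R)+\frac14\int_0^a\big(U(t)-U(a)\big)\,\mathrm d(t^p)\ge\frac14\Big(\int_0^aU\,\mathrm d(t^p)-\Gamma\Big).\tag{11}$$

**Step 5: Combining the bounds.** On $[a,R]$ we have $U(t)\le\Gamma t^{-p}$, so $\int_a^RU\,\mathrm d(t^p)\le\Gamma p\ln4$. By (7), (10) and (11),

$$\epsilon^p\le4\cdot2^p\mathcal B^*+\Gamma+\Gamma p\ln4\le2^p(5+p\ln4)\,\mathcal B^*\le c_p^p\,\mathcal B^*.$$

**Step 6: Derandomization.** The conditions $V_i(3a)>1-\sigma$ and $s_i\ge\sigma$ change only $O(N)$ times as $\sigma$ varies. The number of relevant powers of $10/9$ is polynomial, because the solution of (7) has polynomial bit length. We try all choices of $t$, $\sigma$ and $\lambda$.

For each choice, we fix the order of the atoms and the marks by the method of conditional expectations. Given a prefix of the order, an undecided point still wins with probability $z_i(t)/V_i(x)$. Given some of the marks, each fine event has a probability given by an explicit product. So each expectation above is attained or exceeded in polynomial time. This proves (a).

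**Part (b).** Apply Proposition 2 with $M=\lceil p\rceil+3$. Put $\zeta=a_0/(3M+1)$, $t_0=M/(M+1)$ and $1-\delta=\alpha(G')/N-\zeta$. There are only $N$ possible values of $\alpha(G')$, so we can try them all.

Giving radius $t_0$ to the points of a maximum independent set is a packing. By (9) and Lemma 3, its classifier has DR risk at most $\delta$ at budget $\epsilon=\zeta^{1/p}t_0$.

Suppose an algorithm achieves a factor $c<2\epsilon$, and round $\epsilon$ down to a rational number that preserves this inequality. Its output $f$ is either constant with error at most $\delta$, or satisfies $\mathcal B_p(f,\delta)\ge(\epsilon/c)^p>2^{-p}$. In both cases $A_f(1/2)\ge1-\delta$. Lemma 1 then gives a conflict-free set within $\zeta$ of the optimum, which is NP-hard by Proposition 2. Finally, $2\zeta^{1/p}t_0\ge2-C\ln(2p)/p$ for an absolute constant $C$. ∎

## Appendix B: Technical Lemmas and Proofs

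### B.1 Proof of Lemma 3

Let $t_i=\inf\{\|x-X^{(i)}\|:f(x)\ne Y^{(i)}\}$. Then $A_f(t)=\mu\{i:t_i>t\}$ for all but finitely many $t$.

Consider a coupling of finite cost that produces error $s$. It sends a fraction $q_i$ of point $i$ to misclassified locations, with $\sum_i\mu_iq_i=s$. Its cost is at least

$$\sum_i\mu_iq_it_i^p=\int_0^\infty\sum_{i:\,t_i>t}\mu_iq_i\,\mathrm d(t^p)\ge\int_0^\infty\big(s-\mu\{i:t_i\le t\}\big)_+\,\mathrm d(t^p)=\mathcal B_p(f,s).$$

The function $\mathcal B_p(f,\cdot)$ is non-decreasing, and strictly increasing wherever it is positive and finite. So $\mathcal B_p(f,\delta)\ge\epsilon^p$ excludes every error $s>\delta$.

If $f$ is not constant, all $t_i$ are finite and $\mathcal B_p(f,\cdot)$ is continuous. Moving the points with the smallest $t_i$ first achieves error at least $s$ at a cost arbitrarily close to $\mathcal B_p(f,s)$. Hence $\mathcal B_p(f,\delta)<\epsilon^p$ allows some error $s>\delta$. ∎

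### B.2 Packing and Concentration

Both of the following lemmas are classical; see Wells and Williams (1975) and McDiarmid (1989).

**Lemma 4.** *In $\ell_r^n$ with $r<\infty$, one has $T(c)<\tau$ for every $c>\beta_r$.*

*Proof.* On a probability space, consider the operator sending $\psi$ to the function $(x,x')\mapsto\psi(x)-\psi(x')$ on the product space. Its norm is at most $2$ on $L_1$ and $L_\infty$, and at most $\sqrt2$ on $L_2$. By the Riesz–Thorin theorem, its norm on $L_r$ is at most $\beta_r$.

Apply this to each coordinate of $t\ge2$ points of the unit ball whose pairwise distances exceed $c$. We get

$$t(t-1)c^r<\sum_{i,j}\|x_i-x_j\|_r^r\le t^2\beta_r^r,$$

which rearranges to $t<\tau$. The case $t=1$ holds because $\tau>1$. ∎

**Lemma 5.** *In a product of $L$ finite probability spaces, any two sets of measure at least $\eta$ contain points that differ in at most $\sqrt{2L\ln(1/\eta)}$ coordinates.*

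*Proof.* Let $\psi$ be the Hamming distance to the first set, and put $x=\sqrt{(L/2)\ln(1/\eta)}$. By the bounded differences inequality, a set of measure at least $\eta$ cannot lie entirely more than $x$ below $\mathbb E\psi$, or entirely more than $x$ above it. The first set gives $\mathbb E\psi\le x$. The second set therefore contains a point with $\psi\le2x$. ∎
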